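# Exactly Optimal Bandit Learning With Thresholded Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bandits in which the learner never sees a reward. Before each pull it chooses a question with $k$ possible answers, and it sees only the answer for that one reward. The case $k=2$ is one-bit feedback. Logarithmic regret is known to be possible. We determine the optimal constant in front of $\ln T$ for every $k$, both for arbitrary reward distributions on $[0,1]$ and for regular log-concave location families with unrestricted means. Adaptively placed thresholds attain this constant, and no other kind of question does better. For bounded rewards and one bit, the constant is given by an explicit equation, and it improves on randomized rounding for every non-Bernoulli arm. For Gaussian rewards, one bit costs at most a factor $\pi/2$ over full feedback, and this factor is sharp. For bounded rewards with gap $\Delta$, staying within a constant factor of full feedback takes $\log_2\log(1/\Delta)\pm O(1)$ bits per reward in the worst case.

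## 1 INTRODUCTION

Many learners must choose among alternatives whose rewards they observe only through comparisons. An assay reports whether a concentration exceeds a cutoff. A respondent says whether a product is worth more than a quoted price. A wireless sensor sends one bit about its measurement. In each case the learner may choose the cutoff, but the answer concerns a single outcome that is never revealed.

When rewards are observed, the cost of learning is known exactly. A suboptimal arm must be pulled about $(\ln T)/C_\infty$ times, where $C_\infty$ is the divergence from its distribution to the nearest one that would make it optimal [Lai and Robbins, 1985, Burnetas and Katehakis, 1996]. This bound is attainable even when the rewards are only known to lie in $[0,1]$ [Honda and Takemura, 2010].

The theory for quantized rewards is less precise. Vial et al. [2020] lose nothing asymptotically with one bit, but their encoder remembers all past rewards of the arm. Without that memory, Hanna et al. [2022] preserve the order of the regret using about three bits per reward. Luong et al. [2026] give near-optimal one-bit bounds for best-arm identification, and Lau and Scarlett [2026] give order-optimal ones for mean estimation. For bounded rewards, the standard device is to round each reward to a Bernoulli variable [Agrawal and Goyal, 2012]. The theory of Graves and Lai [1997] gives exact constants for compact parametric control problems, which does not cover a nonparametric model with arbitrary encoders. To our knowledge, the quantized counterpart of the Honda–Takemura theorem has remained open.

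Our comparison of thresholded with unthresholded signals follows Chakraborty, Das and Magdon-Ismail [2011], who locate a single target in Gaussian noise. They first localize the target roughly and then set each threshold from the running estimate. After localization, each sign adds about $2/\pi$ as much to their learner's precision as an unthresholded signal would. (Kipnis and Duchi [2022] show that this fraction is optimal for estimation.) Our algorithm also sets thresholds from an estimate, one for every arm. The new question is where the thresholds belong when the aim is to rule an arm out and the shape of its distribution is unknown.

**Contributions** We prove a regret lower bound for all $k$-symbol encoders (Theorem 1). We match its constant with an algorithm that only sets thresholds (Theorem 2). For one bit and rewards $X\in[0,1]$, a suboptimal arm is pulled about $(\ln T)/c$ times, where $c$ solves

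$$\int_0^1 \psi_c\big(\Pr[X>x]\big)\,dx=\mu^* .$$

Here $\mu^*$ is the best mean and $\psi_c$ is the Bernoulli KL-UCB function (Theorem 3). We then compare with unthresholded rewards. The worst-case loss is exactly $\pi/2$ for one bit and Gaussian rewards (Theorem 4). It is of order $1+k^{-1}\log(1/\Delta)$ for bounded rewards with $\mu^*$ bounded away from 1 (Theorem 5). Our regret statements are asymptotic in $T$, and we have not optimized lower-order terms or running time.

## 2 THE LEARNING PROBLEM

There are $K\ge2$ arms with unknown distributions $\nu_1,\dots,\nu_K$ from a known model $\mathcal M$. Their means are $\mu_a$, and we write $\mu^*=\max_a\mu_a$ and $\Delta_a=\mu^*-\mu_a$.

In round $t$ the learner chooses an arm $A_t$ and an *encoder*, which is a possibly randomized map from $\mathbb R$ to $\{1,\dots,k\}$, with $k\ge2$. A fresh reward $X_t\sim\nu_{A_t}$ is drawn, and the learner sees only its encoding. A *threshold encoder* reports how many of $k-1$ chosen thresholds lie strictly below $X_t$.

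Let $N_a(T)$ count the pulls of arm $a$ in the first $T$ rounds. The regret is $R_T=\sum_a\Delta_a\mathbb E N_a(T)$. A learner is *uniformly good* if $R_T=o(T^\alpha)$ for every $\alpha>0$ on every instance in $\mathcal M^K$.

**The Models.** The model $\mathcal B$ consists of all distributions on $[0,1]$. The model $\mathcal L$ consists of all shifts of one known log-concave density. We assume that any two shifts have finite Kullback–Leibler divergence, which forces the density to be positive. Gaussian, logistic and Laplace noise all qualify. No bound on the means is assumed in $\mathcal L$.

**Information in $k$ Symbols.** Define

$$D_k(\nu,\nu')=\sup_{S_1,\dots,S_k}\sum_{y=1}^k\nu(S_y)\ln\frac{\nu(S_y)}{\nu'(S_y)},\qquad C_k(\nu,m)=\inf_{\nu'\in\mathcal M:\ \mathrm{mean}(\nu')>m}D_k(\nu,\nu').$$

The supremum is over Borel partitions of $\mathbb R$, and $\inf\emptyset=\infty$. A randomized encoder is a mixture of partitions. By joint convexity, its output distributions therefore also have divergence at most $D_k$. We write $d(p,q)$ for the divergence between Bernoulli distributions, and $\phi,\Phi$ for the standard normal PDF and CDF.

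### 2.1 Two Benchmarks

Replacing $D_k$ by the full divergence gives the unthresholded constant $C_\infty$. In $\mathcal B$, if $\nu$ has mean $\mu<m<1$, Honda and Takemura [2010] show that

$$C_\infty(\nu,m)=\max_{0\le\lambda\le1/(1-m)}\int\ln\big(1+\lambda(m-x)\big)\,d\nu(x).\tag{1}$$

The second benchmark does not adapt its threshold. A uniformly random threshold in $[0,1]$ turns each reward into a Bernoulli variable with the same mean. KL-UCB [Garivier and Cappé, 2011] then attains the constant $d(\mu,m)$. This encoder, together with Pinsker's inequality, gives

$$2(m-\mu)^2\le d(\mu,m)\le C_k(\nu,m)\le C_\infty(\nu,m).\tag{2}$$

### 2.2 Our Algorithm: Localize, Then Bet

A vanishing fraction of each arm's pulls is spent localizing its distribution. The other pulls are bets against the hypothesis that the arm is as good as the most frequently pulled arm. The localization decides where a bet places its thresholds, as in the sequential designs of Chernoff [1959]. Each bet is an e-value in the sense of Grünwald et al. [2024]. Consequently, poor localization can slow the learner down but cannot invalidate its evidence.

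### 2.3 A Lower Bound for Every Encoder

The usual change of measure gives the target that our algorithm has to meet.

**Theorem 1.** *For every uniformly good learner and every suboptimal arm $a$,*
$$\liminf_{T\to\infty}\frac{\mathbb E N_a(T)}{\ln T}\ge\frac1{C_k(\nu_a,\mu^*)}.$$

**Proof.** Replace $\nu_a$ by some $\nu'\in\mathcal M$ with mean above $\mu^*$. Let $P,P'$ be the laws of the $T$-round history in the two instances. By the chain rule, $\mathrm{KL}(P\|P')\le\mathbb EN_a(T)\,D_k(\nu_a,\nu')$.

Let $E=\{N_a(T)<T/2\}$. Markov's inequality gives $P(E)\to1$ and $P'(E)=o(T^{\alpha-1})$. Hence
$$\mathrm{KL}(P\|P')\ge P(E)\ln\frac1{P'(E)}-\ln2\ge(1-\alpha-o(1))\ln T .$$
Let $\alpha\to0$ and optimize over $\nu'$. ∎

## 3 THE ALGORITHM

Fix an enumeration $x_1,x_2,\dots$ of the rationals, restricted to $[0,1]$ for $\mathcal B$. Each arm's own pulls are divided into stages $j=1,2,\dots$. Stage $j$ consists of $j^3$ localization pulls followed by $j^4$ betting pulls.

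**Localization.** Stage $j$ uses each of $x_1,\dots,x_j$ as a single threshold $j^2$ times. This gives empirical estimates $\hat F_{a,j}(x_i)$ of the arm's CDF at these points.

In round $t$, let $j$ be the last stage whose localization arm $a$ has completed. Consider the members of $\mathcal M$ whose CDFs are within
$$r(j,t)=\sqrt{j+\ln t}\,\big/\,j$$
of these $j$ estimates. Let $L_a(t)$ and $U_a(t)$ be the infimum and supremum of their means. If there are no such members, set both to 0.

**Bets.** A *payoff* is a nonincreasing, left-continuous step function $f:\mathbb R\to(0,\infty)$ with at most $k-1$ jumps. Setting thresholds at the jumps reveals $f(X_t)$. A *bet* $\omega$ is a finitely supported distribution over payoffs. It is *$m$-safe* if
$$\mathbb E_{f\sim\omega}\int f\,d\nu'\le1\quad\text{for all }\nu'\in\mathcal M\text{ with mean at least }m.$$
The constant payoff 1 is always safe, and an $m$-safe bet is safe at every higher level. The *growth* of a bet under $\nu$ is $G(\omega,\nu)=\mathbb E_{f\sim\omega}\int\ln f\,d\nu$.

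Let $\Omega_j$ be the set of bets whose payoffs jump only at $x_1,\dots,x_j$ and take values in $[1/j,j]$. If $f$ has jumps $\theta_1<\dots<\theta_l$ and values $f_0>\dots>f_l$, and $\nu$ has CDF $F$, then
$$\int\ln f\,d\nu=\ln f_l+\sum_{i=1}^lF(\theta_i)\ln\frac{f_{i-1}}{f_i}.$$
Substituting $\hat F_{a,j}$ for $F$ defines the estimated growth $\hat G_{a,j}$. Writing $F_a$ for the CDF of $\nu_a$, every $\omega\in\Omega_j$ satisfies
$$|\hat G_{a,j}(\omega)-G(\omega,\nu_a)|\le2\ln j\cdot\max_{i\le j}|\hat F_{a,j}(x_i)-F_a(x_i)|.\tag{3}$$

**Indices.** Each betting round $s$ has a level $m_s$ and a payoff $f_s$. The evidence that arm $a$ has mean below $m$ is
$$W_a(t,m)=\sum_{\text{betting rounds }s<t:\ A_s=a,\ m_s\le m}\ln f_s(X_s).$$
With $\beta(t)=\ln t+3\ln\ln t$, the index of the arm is
$$u_a(t)=\min\Big\{U_a(t),\ \sup\{m:W_a(t,m)\le\beta(t)\}\Big\}.$$

> **Algorithm 1** The Learning Algorithm
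>
> Make the first localization pull of every arm.
>
> **for** $t=K+1,K+2,\dots$ **do**
> 1. Let $\ell$ be a most pulled arm, and set $m_t=L_\ell(t)-1/t$.
> 2. Choose an arm $a$ maximizing $u_a(t)$. Let $j$ be the stage of its next pull.
> 3. If that pull is a localization pull, use the scheduled threshold.
> 4. Otherwise, choose an $m_t$-safe bet in $\Omega_j$ whose estimated growth $\hat G_{a,j}$ is within $1/j$ of the supremum over such bets. Draw $f_t$ from it, set thresholds at the jumps, and record $\ln f_t(X_t)$.
>
> **end for**

## 4 ANALYSIS

Our main result is that thresholds meet the lower bound for arbitrary encoders.

**Theorem 2.** *Let $\mathcal M$ be $\mathcal B$ or $\mathcal L$, and let $k\ge2$. On every instance, Algorithm 1 satisfies*
$$\lim_{T\to\infty}\frac{R_T}{\ln T}=\sum_{a:\Delta_a>0}\frac{\Delta_a}{C_k(\nu_a,\mu^*)}.$$

The definition of $C_k$ involves optimizing over both distributions and partitions. For one bit, both optimizations can be solved. Let $\psi_c(p)=\max\{q\in[p,1]:d(p,q)\le c\}$.

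**Theorem 3.** *Let $\nu\in\mathcal B$ have CDF $F$ and mean $\mu<m<1$. Then $C_2(\nu,m)$ is the unique solution $c$ of*
$$\int_0^1\psi_c\big(1-F(x)\big)\,dx=m.\tag{4}$$
*It is strictly larger than $d(\mu,m)$ unless $\nu$ is supported on $\{0,1\}$. If $J=\int_0^1\sqrt{F(1-F)}\,dx$ is positive, then $C_2(\nu,\mu+\Delta)\sim\Delta^2/(2J^2)$ as $\Delta\to0$.*

For small gaps, $J^2$ therefore takes the place of the variance. The same quantity results from optimizing the inspection density in the efficiency bound for current-status data [Groeneboom and Wellner, 1992].

The gain over rounding is unbounded. For a point mass at $\mu\in(0,1)$, equation (4) gives $c=\ln\frac{1-\mu}{1-m}$. This is of order $\Delta$, while $d(\mu,m)$ is of order $\Delta^2$.

The proof of Theorem 2 uses two lemmas. For fixed $\nu$, put
$$\Gamma(f,\nu')=\int\ln f\,d\nu+1-\int f\,d\nu' .$$
The first lemma is a form of the known optimality of likelihood-ratio quantizers [Tsitsiklis, 1993].

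**Lemma 1.** *$D_k(\nu,\nu')$ is the supremum of $\Gamma(f,\nu')$ over positive Borel functions $f$ with at most $k$ values. It suffices to consider nonincreasing functions of the likelihood ratio $\rho=d\nu'/d\nu\in[0,\infty]$.*

**Proof.** We have $\sup_{z>0}(p\ln z+q-qz)=p\ln(p/q)-p+q$. Summing over the cells of a partition proves the first claim. Given the set of values of $f$, it is optimal to use at $x$ the value $z$ that maximizes $\ln z-\rho(x)z$. Break ties toward the smaller value, and use the smallest value when $\rho=\infty$. This choice is nonincreasing in $\rho$. ∎

The second lemma shows that a single threshold bet can defeat all alternatives at once.

**Lemma 2.** *If $a$ is suboptimal and $c<C_k(\nu_a,\mu^*)$, then for some $m<\mu^*$ there is an $m$-safe bet $\omega$ with rational jumps and $G(\omega,\nu_a)>c$.*

**Proof.** Write $\nu=\nu_a$ and $\mu=\mu_a$. It suffices to find $m<\mu^*$ and a bet $\omega$ with rational jumps such that
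$$\inf_{\nu'\in\mathcal M:\ \mathrm{mean}(\nu')\ge m}\mathbb E_{f\sim\omega}\Gamma(f,\nu')>c.\tag{5}$$
Indeed, let $s$ be the supremum of $\mathbb E_\omega\int f\,d\nu'$ over these $\nu'$. Dividing all payoffs by $s$ makes the bet safe. Its growth becomes $G-\ln s\ge G+1-s>c$.

*The model $\mathcal L$.* Let $\nu^m$ be the shift with mean $m\ge\mu$. Its likelihood ratio to $\nu$ is nondecreasing. By Lemma 1, $D_k(\nu,\nu^m)$ is therefore a supremum over partitions into intervals.

The mass that $\nu^m$ gives an interval is log-concave in $m$. So $D_k(\nu,\nu^m)$ is convex in $m$, as well as finite, nonnegative and zero at $\mu$. It is thus nondecreasing and continuous on $(\mu,\infty)$, and it exceeds $c$ at some $m\in(\mu,\mu^*)$.

Choose a payoff with $\Gamma(f,\nu^m)>c$, and perturb its jumps to rationals while keeping this inequality. Since $f$ is nonincreasing, $\Gamma(f,\nu^{m'})$ is nondecreasing in $m'$. This proves (5).

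*The model $\mathcal B$.* We first find $m_0\in(\mu,\mu^*)$ with $C_k(\nu,m_0)>c$. If $\mu^*=1$, this follows from (2). Otherwise, take any $\nu'$ with mean above $m_0$ and mix it with a point mass at 1 of weight $\gamma=(\mu^*-m_0)/(1-m_0)$. The mean then exceeds $\mu^*$, and $D_k$ grows by at most $-\ln(1-\gamma)$. This tends to 0 as $m_0\uparrow\mu^*$, so a suitable $m_0$ exists.

Choose $m\in(m_0,\mu^*)$ and $n$ with $m-1/n>m_0$. Divide $[0,1]$ into cells $I_1=[0,1/n]$ and $I_i=((i-1)/n,i/n]$ for $i\ge2$. Let $Q$ be the polytope of probability vectors $q$ with $\sum_iq_i\,i/n\ge m$. It contains the vector of cell masses of every $\nu'$ with mean at least $m$. For payoffs that are constant on cells, $\Gamma$ depends only on this vector, and we write $\Gamma(f,q)$.

We claim that every $q\in Q$ admits such a payoff with $\Gamma(f,q)>c$. Discard the cells with $\nu(I_i)=q_i=0$, and regard each remaining cell as a block. Given the blocks, let $\nu''$ put mass $q(B)$ on each block $B$. This mass is distributed as $\nu(\cdot\mid B)$, or placed at any point of $B$ if $\nu(B)=0$. Initially $\nu''$ has mean at least $m-1/n$.

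Whenever a block has a larger ratio $q(B)/\nu(B)$ than its right neighbor, merge the two. A merge moves mass of $\nu''$ from the left block to the right one, so it does not decrease the mean. When no merge remains, $\nu''$ has mean above $m_0$, and so $D_k(\nu,\nu'')>c$. Moreover, $d\nu''/d\nu$ is now nondecreasing and constant on blocks.

Lemma 1 gives a nonincreasing $f$, constant on blocks, with $\Gamma(f,\nu'')>c$. Extend it to a payoff by copying neighboring values onto the discarded cells. Since $\nu''$ and $q$ have the same block masses, $\Gamma(f,q)>c$. This proves the claim.

The relatively open sets $\{q:\Gamma(f,q)>c\}$ therefore cover the compact set $Q$, and finitely many of them suffice. Since $\Gamma$ is affine in $q$, the minimax theorem gives a mixture $\omega$ of the corresponding payoffs with $\min_{q\in Q}\mathbb E_\omega\Gamma(f,q)>c$. This implies (5). ∎

**Proof of Theorem 2.** Let arm 1 be optimal. Fix a suboptimal arm $a$ and $0<c<C_k(\nu_a,\mu^*)$. Take $m^\circ<\mu^*$ and a bet $\omega^\circ$ from Lemma 2. Fix $\varepsilon>0$ smaller than $(\mu^*-m^\circ)/2$ and than every positive gap.

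*Step 1: the optimal index is eventually at least $\mu^*$.* Draw every arm's rewards in advance, so that all the estimates $\hat F_{b,j}$ are defined. Let $\tau$ be the least $t>K$ for which both of the following hold:

- every estimate of every arm and stage $j$ has error at most $r(j,t)$;
- $\sup_sW_1(s,\mu^*)\le\beta(t)$.

Both conditions persist for larger $t$. Safety makes $\exp W_1(s,\mu^*)$ a nonnegative supermartingale in $s$. The inequalities of Hoeffding and Ville give, for $t>K$,
$$\Pr[\tau>t]\le K\sum_j2je^{-2j}t^{-2}+e^{-\beta(t)}\le\frac K{t^2}+\frac1{t\ln^3t}.$$
Hence $\mathbb E[\tau\ln\tau]<\infty$. For $t\ge\tau$ we have $L_b(t)\le\mu_b\le U_b(t)$ for every arm $b$, and $u_1(t)\ge\mu^*$.

*Step 2: the levels settle just below $\mu^*$.* Sufficiently accurate CDF values at sufficiently many $x_i$ determine an arm's mean to within $\varepsilon$. In $\mathcal B$, two CDFs that agree within $\eta$ at all multiples of $1/n$ have means within $\eta+1/n$. In $\mathcal L$, the CDF at $x_1$ is continuous and strictly monotone in the mean.

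An arm with at least $t/(2K)$ pulls has completed the localization of a stage of order at least $(t/K)^{1/5}$. For such stages $r(j,t)\to0$ uniformly. So there is a constant $t_0\ge1/\varepsilon$ such that, for $t\ge\tau'=\max(\tau,t_0)$,
$$N_b(t-1)\ge t/(2K)\quad\Longrightarrow\quad\mu_b-\varepsilon\le L_b(t)\le U_b(t)\le\mu_b+\varepsilon .$$
A suboptimal arm in this situation has index below $\mu^*$ and is not pulled. Thus $N_b(t)\le\max(\tau',t/(2K)+1)$ for every suboptimal $b$ and every $t$.

The most pulled arm before round $t$ has at least $(t-1)/K$ pulls. For $t\ge4K\tau'$ it must therefore be optimal, which gives
$$m^\circ\le m_t<\mu^*.\tag{6}$$

*Step 3: the bets eventually have growth at least $c$.* Let $j_1$ be the least integer such that, for all $j\ge j_1$, the stage-$j$ estimates of arm $a$ have error at most $j^{-1/2}$. Stage $j$ violates this with probability at most $2je^{-2j}$, so all moments of $j_1$ are finite.

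Choose a constant $j_0$ such that, for all $j\ge j_0$,
$$\omega^\circ\in\Omega_j\quad\text{and}\quad G(\omega^\circ,\nu_a)-4j^{-1/2}\ln j-1/j\ge c .$$
Set $n_0=4K\tau'+2\max(j_0,j_1)^5$, so that $\mathbb E[n_0\ln n_0]<\infty$. Call a bet on arm $a$ *late* if it comes after the arm's first $n_0$ pulls. A late bet satisfies (6), so $\omega^\circ$ is among the candidates for it. By (3), every late bet has true growth at least $c$.

*Step 4: counting pulls.* If the $i$-th pull of arm $a$ takes place and is a bet, let $\xi_i$ be its log-payoff minus the bet's true growth. Otherwise let $\xi_i=0$. These are martingale differences with $|\xi_i|\le2\ln i$. Azuma's inequality gives, for $n\ge2$,
$$\Pr\Big[\sum_{i\le n}\xi_i<-n^{2/3}\Big]\le\exp\Big(-\frac{n^{1/3}}{8\ln^2n}\Big).$$
Let $n_1$ be the last $n$ at which this event occurs, or 0 if there is none. Then $\mathbb En_1<\infty$.

Suppose arm $a$ is chosen in a round $t\le T$ after $n>\max(n_0,n_1)$ earlier pulls. Then $u_a(t)\ge u_1(t)\ge\mu^*$. The levels of its finitely many late bets are strictly below $\mu^*$. Hence $W_a(t,m)\le\beta(T)$ for some $m$ above all of these levels.

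This sum contains every late bet. The other bets in it contribute at least $-n_0\ln n_0$, and $|\sum_{i\le n_0}\xi_i|\le2n_0\ln n_0$. Only $O(n^{4/5})$ of the $n$ pulls were used for localization. Therefore
$$\beta(T)\ge c\big(n-n_0-O(n^{4/5})\big)-n^{2/3}-3n_0\ln n_0 .$$
For every $c'\in(0,c)$ it follows that $N_a(T)\le\beta(T)/c'+Z$, where $Z$ is integrable and does not depend on $T$.

Letting $c'$ and $c$ increase to $C_k(\nu_a,\mu^*)$ proves the upper bound. In particular the algorithm is uniformly good, and Theorem 1 gives the matching lower bound. ∎

**Proof of Theorem 3.** The set $\{(p,q):d(p,q)\le c\}$ is closed and convex, and it equals
$$\{(p,q):1-\psi_c(1-p)\le q\le\psi_c(p)\}.\tag{7}$$
Thus $\psi_c$ is concave and continuous. It is nondecreasing because $\psi_c(1)=1$. Let $M(c)$ denote the left side of (4). It increases continuously and strictly from $M(0)=\mu$ toward 1.

If $D_2(\nu,\nu')\le c$, then $\nu'((x,1])\le\psi_c(1-F(x))$ for every $x$. This is the band of Berk and Jones [1979]. Integrating gives $\mathrm{mean}(\nu')\le M(c)$, and so $C_2(\nu,m)\ge M^{-1}(m)$.

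For the converse we show that the upper edge of this band passes every binary test. The construction resembles the least favorable distributions of Huber and Strassen [1973]. Let $P$ be uniform on $[0,1]$, and let $P'$ have CDF $\psi_c$. Then $P'$ consists of an atom at 0 and a nonincreasing density. Hence $P'(S)\le\psi_c(P(S))$ for every Borel set $S$. Applying this also to the complement, (7) gives $D_2(P,P')\le c$.

Put $v(0)=1$ and $v(u)=\inf\{x\ge0:1-F(x)\le u\}$ for $u>0$. For $x\in[0,1)$ we have $\{v>x\}=\{0\}\cup(0,1-F(x))$. So $v$ carries $P$ to $\nu$, and it carries $P'$ to a distribution $\nu_c$ with mean $M(c)$. By data processing, $D_2(\nu,\nu_c)\le c$. Letting $c\downarrow M^{-1}(m)$ proves (4).

The Hessian of $d$ has determinant $(p-q)^2/[p(1-p)q^2(1-q)^2]$. So $d$ is strictly convex on $\{0<p<q<1\}$, and $\psi_c$ is strictly concave for $c>0$. Jensen's inequality then gives $M(c)<\psi_c(\mu)$ unless $F$ is constant on $[0,1)$. Taking $c=d(\mu,m)$ proves the strict improvement.

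Finally, $(\psi_c(p)-p)/\sqrt{2c}$ tends to $\sqrt{p(1-p)}$ as $c\to0$, and it is at most $1/2$ by Pinsker's inequality. Dominated convergence gives $(M(c)-\mu)/\sqrt{2c}\to J$. ∎

## 5 COMPARISON WITH UNTHRESHOLDED REWARDS

By Theorems 1 and 2, quantization multiplies an arm's contribution to the optimal regret by exactly $C_\infty/C_k$. We now determine how large this ratio can be.

**Theorem 4.** *For Gaussian rewards with known variance $\sigma^2$ and any gap $\Delta>0$, we have $C_\infty/C_2\le\pi/2$. The ratio tends to $\pi/2$ as $\Delta/\sigma\to0$ and to 1 as $\Delta/\sigma\to\infty$.*

A threshold at the arm's own mean, as in Chakraborty et al. [2011], yields the divergence $-\frac12\ln(4\Phi(\Delta)\Phi(-\Delta))$ when $\sigma=1$. This is asymptotically optimal for small gaps but loses a factor of 2 for large ones. The proof below moves the threshold up by $\min(\Delta/5,\sigma/2)$.

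**Theorem 5.** *Let $\nu\in\mathcal B$ have mean $\mu<m<1$, and let $\Delta=m-\mu$. Then*
$$\frac{C_\infty(\nu,m)}{C_k(\nu,m)}\le3+\frac{11}{k-1}\log_2\frac1{\Delta(1-m)}.$$
*For every $\Delta\le1/16$ there is a $\nu$ with mean $1/2$ for which the ratio is at least $\frac1{256k}\ln\frac1{16\Delta}$.*

When $\mu^*$ is bounded away from 1, an alphabet of order $\log(1/\Delta)$ is therefore necessary and sufficient to guarantee a bounded ratio. Logarithmic losses of this kind are known for quantizing mutual information [Bhatt et al., 2021] and for testing two simple hypotheses [Pensia et al., 2024]. Our proof uses the same dyadic viewpoint.

**Proof of Theorem 4.** Let $\sigma=1$, so that $C_\infty=\Delta^2/2$. By the proof of Lemma 2, $C_2$ is the supremum of $I(a,b)=d(\Phi(-a),\Phi(b))$ over $a+b=\Delta$. Differentiating in $b$ verifies that
$$I(a,b)=\frac2\pi\iint_{-a<x<y<b}e^{-x^2/2}h(y)\,dx\,dy,\qquad h(y)=\frac{e^{-y^2/2}}{4\Phi(y)\Phi(-y)}.\tag{8}$$
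The denominator of $h$ is the probability that a planar standard normal falls outside $[-|y|,|y|]^2$. Polar coordinates then give $1/h(y)=\mathbb Ee^{-y^2Z^2/2}$, where $Z$ has density $4/(\pi(1+z^2))$ on $[0,1]$. Note that $\mathbb EZ^2=4/\pi-1$.

Follow the path $a=\min(b/4,1/2)$, $b\ge0$. We show that $\partial_bI\ge\frac2\pi(a+b)$ along the whole path, and that $\partial_aI\ge\frac2\pi(a+b)$ while $b\le2$. Integrating along the path then gives $C_2\ge\Delta^2/\pi$.

First let $b\le2$, and let $S$ be uniform on $[-1/4,1]$. By (8), the two claims read
$$\text{(i)}\ \ \mathbb Ee^{-b^2S^2/2}\ge\mathbb Ee^{-b^2Z^2/2},\qquad\text{(ii)}\ \ \mathbb Eh(bS)\ge e^{b^2/32}.$$

For (i), the density of $|S|$ minus that of $Z$ has signs $+,-,+$ on $(0,\frac14)$, $(\frac14,z_1)$, $(z_1,1)$, where $z_1^2=5/\pi-1$. Let $g$ be the affine function that agrees with $u\mapsto e^{-b^2u/2}$ at $1/16$ and $z_1^2$. By convexity, $e^{-b^2z^2/2}-g(z^2)$ has the same pattern of signs. So the difference of the two sides of (i) is at least $g(\mathbb ES^2)-g(\mathbb EZ^2)$. This is nonnegative, because $g$ is nonincreasing and $\mathbb ES^2=13/48<4/\pi-1$.

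For (ii), $H=\ln h$ is concave as a function of $y^2$, being minus the logarithm of a Laplace transform. Also $H(0)=0$. By Jensen's inequality and concavity in $b^2$, it suffices to check that $\mathbb EH(2S)\ge1/8$. Normal tables show that $H(\frac12),H(1),H(\frac32),H(2)$ exceed $0.0335$, $0.1274$, $0.2637$, $0.4198$ respectively. Interpolating linearly in $y^2$ gives
$$\mathbb EH(2S)\ge\tfrac15\Big[\tfrac{11}9H(\tfrac12)+\tfrac{44}{45}H(1)+\tfrac{104}{105}H(\tfrac32)+\tfrac{10}{21}H(2)\Big]>0.1253 .$$

Now let $b\ge2$ and $a=1/2$. Sampford [1953] proves that $\phi(b)/\Phi(-b)\ge(3b+\sqrt{b^2+8})/4$ for $b\ge0$. Cauchy–Schwarz gives $\sqrt{b^2+8}\ge0.73b+1.9$. Hence
$$\partial_bI=\Big(1-\frac{\Phi(-1/2)}{\Phi(b)}\Big)\frac{\phi(b)}{\Phi(-b)}\ge0.684\cdot\frac{3.73b+1.9}4\ge\frac2\pi\Big(b+\frac12\Big).$$

It remains to find the two limits. Jensen's inequality gives $h(y)\le e^{y^2/4}$, and $y^2\le2x^2+2\Delta^2$ on the domain in (8). So $C_2\le\Delta^2e^{\Delta^2/2}/\pi$, which settles $\Delta\to0$. For fixed $a>0$ and $\Delta\ge a$, we have $I(a,\Delta-a)\ge\Phi(a)(\Delta-a)^2/2-\ln2$. Letting $\Delta\to\infty$ and then $a\to\infty$ settles the other limit. ∎

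**Proof of Theorem 5.** Put $\delta=\Delta(1-m)\le1/4$. Form a grid from $0$, $m$, $1$ and the points $m\pm2^i\delta$, $i\ge0$, that lie in $(0,1)$. It has $k'\le2\lceil\log_2(1/\delta)\rceil+3\le4.5\log_2(1/\delta)$ points.

Round $X\sim\nu$ without bias to a neighboring grid point $\tilde X$, and call its law $\tilde\nu$. This is a $k'$-symbol encoder that preserves every mean. Thus $C_{k'}(\nu,m)\ge C_\infty(\tilde\nu,m)$.

Let $\lambda$ attain (1) for $\nu$. Put $V=\lambda(m-X)$ and $\tilde V=\lambda(m-\tilde X)$, both of which are at least $-1$. Let $w(v)=\ln(1+v/2)$, so that $w''(v)=-(2+v)^{-2}$. We have
$$w(V)-\tfrac12\ln(1+V)=-\tfrac12\ln\Big(1-\frac{V^2}{(2+V)^2}\Big)\ge\frac{V^2}{2(2+V)^2}.$$
By Taylor's theorem, rounding lowers the conditional mean of $w$ by at most half the conditional variance times the maximum of $|w''|$ on the cell. There are two cases.

- Outside the two cells adjacent to $m$, the variance is at most $V^2/8$, and $2+v\ge(2+V)/2$ throughout the cell. The loss is at most $V^2/(4(2+V)^2)$.
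- In those two cells, the variance is at most $(\lambda\delta)^2/4\le\Delta^2/4$, and $|w''|\le1$. The loss is at most $\Delta^2/8$.

Applying (1) to $\tilde\nu$ with $\lambda/2$, and then using (2), we obtain
$$C_{k'}(\nu,m)\ge\mathbb Ew(\tilde V)\ge\tfrac12C_\infty(\nu,m)-\tfrac18\Delta^2\ge\tfrac7{16}C_\infty(\nu,m).$$
This proves the upper bound when $k\ge k'$. When $k<k'$, write the divergence of a $k'$-cell partition as a sum of the nonnegative terms $p\ln(p/q)-p+q$. Keeping the $k-1$ cells with the largest terms and merging the rest shows that $D_k\ge\frac{k-1}{k'}D_{k'}$. The upper bound follows.

For the lower bound, choose $s\in(0,1/4]$ with $s^2\big(1+\ln\frac1{16s^2}\big)=\Delta$. Let $R\in[0,1/4]$ satisfy $\Pr[R>x]=\min(1,s^2/x^2)$ for $x<1/4$. Let $\nu$ be the law of $\frac12\pm R$ with an independent fair sign. Its variance is $\Delta$, and for every Borel set $S$,
$$\Big|\int_S(x-\tfrac12)\,d\nu\Big|\le\int_0^\infty\min\big(\nu(S),s^2/x^2\big)\,dx=2s\sqrt{\nu(S)}.$$

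The distribution $d\nu'=2x\,d\nu$ has mean $\frac12+2\Delta>m$ and satisfies $\nu'\ge\nu/2$. Bounding the divergence by the $\chi^2$ divergence gives
$$C_k(\nu,m)\le\sup_{S_1,\dots,S_k}\sum_y\frac{(\nu(S_y)-\nu'(S_y))^2}{\nu'(S_y)}\le32ks^2 .$$
On the other hand, take $\lambda=1/4$ in (1) and use $\ln(1+v)\ge v-v^2$ for $v\ge-\frac12$. This gives $C_\infty(\nu,m)\ge\Delta/4-(\Delta+\Delta^2)/16\ge\Delta/8$. Since $s^2\le\Delta$, the ratio is at least
$$\frac{\Delta}{256ks^2}\ge\frac1{256k}\ln\frac1{16\Delta}.\qquad∎$$
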